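# INFERENCE FOR SIMULATED ISING MODELS BEYOND SQUARE-ROOT SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference from $n$ observations of an Ising model, or of another discrete exponential family, with $p$ parameters of which $s$ are nonzero. Wei, Lei and Zhang proved that a simulated one-step estimator is asymptotically normal, with inverse Fisher variance, when $s$ is bounded. We determine how large $s$ can be if this conclusion may fail for fewer than $k$ parameters. For general families the condition is $s\log p=o(\sqrt{kn})$. Our main result is that Ising models obey a different law. Under a Poincaré inequality, and for $\log^6p\le k\le(n/\log^3p)^{2/5}$, the condition is $s=o(k^{3/4}\sqrt{n/\log p})$. Both conditions are necessary when $p$ is large enough. No bound on vertex degrees, minimum signal strength or sparsity of the inverse information is required.

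*Keywords and phrases:* Ising models, one-step estimator, high-dimensional inference, second-order correction, minimax lower bound.

## 1. Introduction

### 1.1. Backgrounds

The likelihood of a Markov random field contains a normalizing constant that usually has to be simulated [6]. Miasojedow and Rejchel [13] penalized the simulated likelihood to estimate sparse Ising models. Wei, Lei and Zhang [19] developed inference for this approach in general discrete exponential families.

Their Theorem 5.1 gives a one-step estimator whose limit law is normal, with variance equal to the corresponding diagonal entry of the inverse Fisher information. It assumes that the parameter and the relevant column of the inverse information have boundedly many nonzero entries. It also uses $\log p=o(\sqrt n)$ and $m\asymp n\log p$ simulated draws. The revised version of [19] keeps both sparsities bounded.

### 1.2. The High Dimensional Background

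The general theory of debiasing [14, 18, 22] works below the sparsity level $\sqrt n/\log p$. This level cannot be exceeded for a prescribed coordinate in Gaussian graphical models [15] or in linear regression with unknown design covariance [3].

For Markov networks, Kim, Liu and Kolar [12] debias a loss of the same form as the simulated likelihood, provided a product of two estimation errors is $o_p(n^{-1/2})$. Nodewise methods such as [21] allow many edges but restrict the degrees. They use conditional likelihoods and generally do not attain the inverse Fisher variance.

The closest work beyond the square-root level is by Javanmard and Montanari [8]. In linear regression with $s=o(n/\log^2p)$ and an estimable precision matrix, they bound the bias in Euclidean norm and deduce that it is negligible outside $o(s)$ coordinates. Average coverage for Gaussian designs is studied in [4]. To our knowledge, the smallest possible number of exceptional parameters has not been determined for Markov random fields.

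### 1.3. Motivation and Contribution

We ask when the conclusion of [19, Theorem 5.1] can hold with fewer than $k$ exceptional coordinates. The case $k=1$ allows no exception. In the ranges specified by the theorems, the answer is as follows.

| Model | Condition | Sufficiency | Necessity |
|---|---|---|---|
| General families | $s\log p=o(k^{1/2}\sqrt n)$ | Theorem 4.1 | Theorem 6.2 |
| Ising models | $s\sqrt{\log p}=o(k^{3/4}\sqrt n)$ | Corollary 5.1 | Theorem 6.1 |

The first sufficiency result adapts the idea of [8] to simulated likelihoods. It covers the setting of [19] and there needs only $m/n\to\infty$.

The second row is the main contribution. It says that the critical number of exceptional pairs is
$$(s^2\log p/n)^{2/3}$$
for $s$ between $n^{1/2}$ and $n^{4/5}$, up to logarithms in these endpoints. For example, let $s=n^{3/4}$ and ignore logarithms. The Euclidean argument leaves $n^{1/2}$ exceptions, whereas the optimal number is $n^{1/3}$.

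The gain comes from the form of the second-order bias in an Ising model. Apart from a sum over paths of length two, this bias can be estimated directly. We screen for the middle vertices of these paths and use a Perron eigenvector to bound the contribution of the vertices that are missed.

The Ising estimator uses exhaustive search, and we do not claim that it runs in polynomial time. We also do not determine the Ising threshold beyond $s\approx n^{4/5}$.

### 1.4. Outline

Section 2 gives the setting and Section 3 constructs an initial estimator. Sections 4 and 5 treat general families and Ising models, respectively. Section 6 gives the lower bounds. Proofs are in the appendices.

## 2. Preliminaries

Put $\ell=\log(p\vee n)$ and $\rho=\sqrt{s\ell/n}$, with $s\ge1$. All quantities may depend on $n$, except a constant $L\ge1$. In the upper bounds, positive constants $c,C,C_0,\dots$ depend only on $L$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and largest-entry norms. For sample splitting, we take $n$ divisible by 10.

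### 2.1. The Graphical Models as Exponential Families

On a finite set, let
$$p_\theta(x)=\exp\{\theta^T\varphi(x)-\Lambda(\theta)\},\qquad \varphi(x)\in[-1,1]^p .$$
The mean and covariance of $\varphi$ are $\mu=\nabla\Lambda$ and $H=\nabla^2\Lambda$. Let $\Theta$ be a known compact convex set containing $0$, and let $\Theta_s$ consist of its elements with at most $s$ nonzero entries.

We observe independent $X_1,\dots,X_n$ with law $p_{\theta^*}$, where $\theta^*\in\Theta_s$. Write
$$\mu^*=\mu(\theta^*),\qquad H^*=H(\theta^*),\qquad v_j=H^{*-1}e_j,\qquad \sigma_j^2=(H^{*-1})_{jj}.$$
The variance $\sigma_j^2$ is denoted $H^{*-1}_{\alpha|\beta}$ in [19].

**Assumption 1.** $L^{-1}I\preceq H(\theta)\preceq LI$ for all $\theta\in\Theta$.

### 2.2. Simulation and the Concentration Inequality

**Assumption 2.** For each $\theta\in\Theta$ we can run a stationary Markov chain whose invariant law $h_\theta$ is known up to normalization and satisfies $p_\theta/h_\theta\le L$. Its transition operator has norm at most $1-1/L$ on the mean-zero functions in $L^2(h_\theta)$.

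**Lemma 2.1** (from Theorem 1.1 in [10]). *Let $Y_1,\dots,Y_m$ be such a chain. If $|g|\le a$, $\mathbb Eg(Y_1)=0$ and $\mathbb Eg(Y_1)^2\le v$, then*
$$\mathbb P\Big\{\Big|\frac1m\sum_{i=1}^m g(Y_i)\Big|>x\Big\}\le2\exp\Big\{-\frac{mx^2}{L(4v+10ax)}\Big\}.$$

Let $w=p_\theta/h_\theta$ and $\widehat{\mathbb E}_\theta f=\sum_i w(Y_i)f(Y_i)/\sum_iw(Y_i)$. Normalizing constants cancel in this ratio. If $|f-\mathbb E_\theta f|\le a$ and $\operatorname{Var}_\theta f\le v$, then for all $x>0$,
$$\mathbb P\big\{|\widehat{\mathbb E}_\theta f-\mathbb E_\theta f|>C(\sqrt{vx/m}+ax/m)\big\}\le4e^{-x}.\tag{1}$$
For $x\le cm$, this follows by applying the lemma to $w(f-\mathbb E_\theta f)$ and to $w-1$. For $x>cm$, it holds because the error never exceeds $a$.

### 2.3. Normality with Few Exceptions

Let $J\subseteq\{1,\dots,p\}$ be the coordinates of interest and let $1\le k\le|J|$. For an estimator $\tilde\theta$, put
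$$d_j=\sup_x\big|\mathbb P\{\sqrt n(\tilde\theta_j-\theta_j^*)\le\sigma_jx\}-\Phi(x)\big|,$$
where $\Phi$ is the standard normal distribution function. We call $\tilde\theta$ **$k$-efficient** if, uniformly in $\theta^*$,
$$\max_{S\subseteq J,\ |S|=k}\ \frac1k\sum_{j\in S}d_j\longrightarrow0.\tag{2}$$
In that case the $k$th largest $d_j$ tends to zero. Hence
$$\sqrt n(\tilde\theta_j-\theta_j^*)/\sigma_j\xrightarrow{d}N(0,1)$$
uniformly outside a nonrandom set of fewer than $k$ coordinates. This set may depend on $\theta^*$.

## 3. Consistency via Proximal Steps

The initial estimator combines simulated proximal gradients [1] with a decreasing penalty [20]. Let $\bar\varphi$ be the mean of $\varphi$ over at least $n/5$ observations, and suppose $\ell\le n$. Put $\kappa=1-1/(2L^2)$, and let $T$ be the largest integer with $\kappa^{2T}n\ge\ell$.

Start at $\theta^0=0$. For $t=0,\dots,T$, compute $\widehat{\mathbb E}_{\theta^t}\varphi$ from a fresh chain of length $\lceil\kappa^{2(T-t)}n\rceil$, and set
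$$\theta^{t+1}=\arg\min_{\theta\in\Theta}\Big\{\theta^T(\widehat{\mathbb E}_{\theta^t}\varphi-\bar\varphi)+\frac L2\|\theta-\theta^t\|_2^2+\lambda_t\|\theta\|_1\Big\},\qquad \lambda_t=C_0\kappa^{t-T}\sqrt{\ell/n}.$$
The output $\hat\theta=\theta^{T+1}$ uses $O(n)$ draws in total.

**Theorem 3.1** (Appendix A.1). *Under Assumptions 1 and 2, for $C_0$ large enough, with probability at least $1-C/n$,*
$$\|\hat\theta-\theta^*\|_2\le C\rho,\qquad\|\hat\theta-\theta^*\|_1\le C\sqrt s\,\rho.\tag{3}$$

Let $R\ge1$ be an upper bound for $\max_{j\in J}\|v_j\|_1$. The choice $R=L\sqrt p$ is always valid. Inference requires one more condition.

**Assumption 3.** Either **(a)** $H(\theta)\preceq LI$ whenever $\theta$ is within Euclidean distance $1/L$ of $\Theta$, or **(b)** $s\le L$ and $R\le L$.

Define $Z_j=n^{-1/2}\sum_{i=1}^nv_j^T\{\varphi(X_i)-\mu^*\}$.

**Lemma 3.1** (Appendix A.2). *Suppose Assumptions 1 and 3 hold and $\rho\le1$.*

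*(i) In case (a), the third and fourth derivatives of $\Lambda$ are bounded by $C$ on $\Theta$ as Euclidean multilinear forms, and*
$$\log\mathbb E_\theta e^{a^T\{\varphi-\mu(\theta)\}}\le L\|a\|_2^2/2\qquad(\theta\in\Theta,\ \|a\|_2\le1/L).\tag{4}$$

*(ii) On the event (3), $\|H(\theta)-H^*\|_{\rm op}\le C\rho$ on the segment from $\hat\theta$ to $\theta^*$.*

*(iii) Put $r_j=\sqrt n(\tilde\theta_j-\theta_j^*)-Z_j$. If (2) holds with $\mathbb E(1\wedge|r_j|)$ in place of $d_j$, then $\tilde\theta$ is $k$-efficient.*

## 4. Decorrelation and the One-step Estimator

Compute $\hat\theta$ from half of the data. From two fresh chains of length $m$ at $\hat\theta$, compute a weighted covariance $\hat H$ and a weighted mean $\hat\mu$ of $\varphi$, respectively.

We use a matrix variant of the program in [9]. Let $I_J$ consist of the rows of the identity indexed by $J$, and put $\lambda'=C_0R\sqrt{\ell/m}$. Let $(\hat V,\hat E)$ minimize $\|E\|_{\rm op}$ subject to
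$$\|V\hat H-I_J-E\|_{\max}\le\lambda',\qquad\|V\|_{\rm op}\le L,\qquad\max_{j\in J}\|V_{j\cdot}\|_1\le R.\tag{5}$$
This convex program is always feasible.

With $\bar\varphi'$ the mean over the other half of the data, form
$$\hat\theta_J+\hat V(\bar\varphi'-\hat\mu).$$
Exchange the halves and average the two results, as in [17], to obtain $\tilde\theta$. Take $\hat\sigma_j^2=\hat V_{jj}$ from either half.

**Theorem 4.1** (Appendix B). *Suppose Assumptions 1–3 hold, $C_0$ is large enough, $k\le n$, and*
$$s\ell=o(\sqrt{kn}),\qquad n+R^2s^2\ell^2+R^4\ell=o(m).$$
*Then $\tilde\theta$ is $k$-efficient and $\max_{j\in J}|\hat\sigma_j^2-\sigma_j^2|=o_p(1)$. Both conclusions are uniform over the $\theta^*\in\Theta_s$ for which the bound $R$ is valid.*

**Remark 4.1.** The setting of [19] has bounded $s$, $\|\theta^*\|_1$ and $\|v_1\|_1$, and treats the importance-weight bound and spectral gap as constants. Take $\Theta$ to be a fixed $\ell_1$ ball containing $\theta^*$. Its densities are within a constant factor of each other. Thus Assumptions 1, 2 and 3(b) hold with $J=\{1\}$ and the proposal chain of [19]. For $k=1$, our estimator has the limit law of [19, Theorem 5.1] whenever $\log p=o(\sqrt n)$ and $m/n\to\infty$.

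## 5. Confidence Intervals via a Screened Second-order Estimator

### 5.1. General Setting

Now let $x\in\{-1,1\}^N$, $p=\binom N2$ and $\varphi_{uv}(x)=x_ux_v$. This is the Ising model of [13]. Let $J$ contain all pairs. We identify vectors in $\mathbb R^p$ with symmetric matrices having zero diagonal; vector norms count each pair once. Write $\partial_ug$ for the derivative in $x_u$ of the multilinear polynomial representing $g$.

**Assumption 4.** $\operatorname{Var}_\theta g\le L\sum_u\mathbb E_\theta(\partial_ug)^2$ for all $g$ and all $\theta\in\Theta$.

**Lemma 5.1** (Appendix C.1). *Fix $0<\beta<1/2$ and $B\ge0$. Assumptions 1, 2, 3(a) and 4 hold, with $L$ depending only on $\beta$ and $B$, for*
$$\Theta=\{\theta'+\theta'':\ \|\theta'\|_{\rm op}\le\beta,\ \|\theta''\|_1\le B\}.$$

These classes allow unbounded degrees and couplings of both signs. They also contain the Ising parameters allowed in [19].

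### 5.2. The Estimator

Split the data into five equal folds, numbered $0,\dots,4$. Compute the initial estimator on fold 0 and replace it by a nearest point of $\Theta_s$. We still call the result $\hat\theta$. Its Euclidean error at most doubles.

Moments under $\hat\theta$ are now computed exactly; at most $2s$ spins interact under this law. With $\bar\varphi^{(a)}$ the mean on fold $a$, put
$$y^{(a)}=H(\hat\theta)^{-1}\{\bar\varphi^{(a)}-\mu(\hat\theta)\},\qquad a=1,\dots,4.$$
Define symmetric bilinear maps from $\mathbb R^p\times\mathbb R^p$ to $\mathbb R^p$ by
$$Q(a,b)=\tfrac12H(\hat\theta)^{-1}\nabla^3\Lambda(\hat\theta)[a,b,\cdot],\qquad \Pi_I(a,b)_{uv}=\tfrac12\sum_{i\in I}(a_{ui}b_{vi}+b_{ui}a_{vi}).$$
The map $Q$ gives the second-order bias. The map $\Pi_I$ sums over paths of length two whose middle vertex lies in $I\subseteq[N]$. We regard each output coordinate of these maps as a $p\times p$ matrix.

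**Lemma 5.2** (Appendix C.2). *Under Assumptions 1 and 4, $\|(Q-\Pi_{[N]})_j\|_F^2\le Cs$ for every pair $j$.*

Estimating a quadratic bias from independent samples is a classical device [2, 16]. Lemma 5.2 shows that only the path term can make its variance large. We therefore keep only paths through a selected set of vertices.

Let $\mathcal C$ be the set of nonzero vectors in $\mathbb R^N$ with at most $k$ nonzero entries, each a multiple of $1/k$ in $(0,k]$. For $c\in\mathcal C$, put
$$\tau(c)=\frac{\|c\|_2\sqrt\ell+\|c\|_\infty\ell}{n}.$$

**Algorithm 1** (screened second-order estimator).

1. Find a smallest set $\hat I\subseteq[N]$ with the following two properties, which $[N]$ itself has:
   - $|y^{(1)}_{vi}|\le C_1\sqrt{\ell/n}$ for every $v$ and every $i\notin\hat I$;
   - $\sum_{i\in U}\sum_vc_vy^{(1)}_{vi}y^{(2)}_{vi}\le C_1k\tau(c)$ for every $c\in\mathcal C$ and every $U\subseteq\hat I^c$ with $|U|=k$.
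2. Put $K=Q-\Pi_{\hat I^c}$ and form $\hat\theta+y^{(1)}-K(y^{(3)},y^{(4)})$.
3. Repeat the construction for the five cyclic rotations of the folds. Let $\check\theta$ be the average.

Take $\hat\sigma_j^2=(H(\hat\theta)^{-1})_{jj}$ from any one rotation.

**Lemma 5.3** (Appendix C.3). *Suppose Assumptions 1 and 3(a) hold, $k\ell=o(n)$, and $C_1$ is large enough. Put $z=H(\hat\theta)^{-1}\{\mu^*-\mu(\hat\theta)\}$, and let $w$ be its restriction to the support of $\theta^*-\hat\theta$. With probability at least $1-C/n$, we have $|\hat I|\le4s$, and every set $S$ of $k$ pairs satisfies*
$$\sum_{\{u,v\}\in S}\ \sum_{i\notin\hat I}|w_{ui}w_{vi}|\le\frac Cn\big(sk^{1/4}\sqrt\ell+sk^{1/6}\ell+k^2\ell\big).\tag{6}$$

### 5.3. Asymptotic Normality

We can now state the main theorem.

**Theorem 5.1** (Appendix C.4). *Suppose Assumptions 1, 2, 3(a) and 4 hold, $C_0$ and $C_1$ are large enough, and*
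$$\frac{s\sqrt\ell}{k^{3/4}\sqrt n}+\frac{s\ell}{k^{5/6}\sqrt n}+\frac{k\ell}{\sqrt n}+\frac{(s\ell)^{3/2}}{n\sqrt k}\longrightarrow0.\tag{7}$$
*Then $\check\theta$ is $k$-efficient and $\max_j|\hat\sigma_j^2-\sigma_j^2|=o_p(1)$, uniformly over $\Theta_s$.*

**Corollary 5.1.** *If $\ell^6\le k\le(n/\ell^3)^{2/5}$, then (7) is equivalent to*
$$s=o\big(k^{3/4}\sqrt{n/\ell}\big).$$

Indeed, call the first term of (7) $\epsilon$. The other three are at most $\epsilon$, $n^{-1/10}$ and $\epsilon^{3/2}(k^{5/2}\ell^3/n)^{1/4}\le\epsilon^{3/2}$.

**Remark 5.1.** The interval
$$\check\theta_j\pm\Phi^{-1}(1-\eta/2)\,\hat\sigma_j/\sqrt n$$
has coverage error at most $2d_j+o(1)$. Its coverage therefore tends to $1-\eta$ outside fewer than $k$ pairs. Although these pairs are unknown, (2) gives average coverage $1-\eta+o(1)$ over every prespecified set of at least $k$ pairs. Near the threshold $k=o(s)$, so the guarantee includes almost all true edges, however weak.

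## 6. Optimality via Hidden Neighbors

Let $J$ contain all coordinates. Call an estimator *normal with fewer than $k$ exceptions* if the $k$th largest $d_j$ tends to zero uniformly over $\Theta_s$, where the $\sigma_j$ may be replaced by any uniformly bounded positive numbers depending on $\theta^*$. This is weaker than $k$-efficiency. Estimators may use unlimited computation and simulation.

The proofs use the mixture method of [3, 15]. In the Ising construction, each hidden vertex is joined to a random subset of about $\sqrt{t\ell}$ among $t$ fixed vertices. This choice produces the exponent $3/4$.

**Theorem 6.1** (Appendix D.2). *In the Ising model, let $\Theta$ contain a Euclidean ball of fixed radius about $0$, as it does in Lemma 5.1. Suppose $N\ge\max(n,s^3)$ and $\ell^2\le k=o(\sqrt n)$. If some estimator is normal with fewer than $k$ exceptions, then*
$$s=o\big(k^{3/4}\sqrt{n/\ell}\big).$$

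Thus Corollary 5.1 is sharp, including its logarithm. The next theorem shows that it does not extend to general families.

**Theorem 6.2** (Appendix D.3). *Suppose $p\ge\max(n,s^3)$, $k=o(s)$, $k+\ell=o(n)$ and $\limsup s\ell/\sqrt{kn}>0$. There are pairwise Markov random fields satisfying Assumptions 1, 2 and 3(a), with an absolute constant $L$, for which no estimator is normal with fewer than $k$ exceptions.*

## REFERENCES

[1] Atchadé, Y., Fort, G. and Moulines, E. (2017). On perturbed proximal gradient algorithms. *J. Mach. Learn. Res.* 18.

[2] Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.

[3] Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

[4] Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51.

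[5] Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182.

[6] Geyer, C. (1994). On the convergence of Monte Carlo maximum likelihood calculations. *J. R. Stat. Soc. B* 56.

[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

[8] Javanmard, A. and Montanari, A. (2013). Nearly optimal sample size in hypothesis testing for high-dimensional regression. *Allerton Conference*; arXiv:1311.0274.

[9] Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

[10] Jiang, B., Sun, Q. and Fan, J. (2018). Bernstein's inequality for general Markov chains. arXiv:1805.10721.

[11] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* 11.

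[12] Kim, B., Liu, S. and Kolar, M. (2021). Two-sample inference for high-dimensional Markov networks. *J. R. Stat. Soc. B* 83.

[13] Miasojedow, B. and Rejchel, W. (2018). Sparse estimation in Ising model via penalized Monte Carlo methods. *J. Mach. Learn. Res.* 19.

[14] Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *Ann. Statist.* 45.

[15] Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

[16] Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

[17] Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* 14.

[18] van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

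[19] Wei, H., Lei, X. and Zhang, H. (2022). Inference and FDR control for simulated Ising models in high-dimension. arXiv:2202.05612. Revised with Y. Han as *High-dimensional inference and FDR control for simulated Markov random fields*.

[20] Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23.

[21] Yang, Z., Ning, Y. and Liu, H. (2018). On semiparametric exponential family graphical models. *J. Mach. Learn. Res.* 19.

[22] Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

## APPENDIX A: PROOFS OF THE THEOREM AND LEMMA IN SECTION 3

### A.1. Proof of Theorem 3.1

Every $\theta\in\Theta_s$ satisfies $\|\theta\|_2^2/L\le\theta^T\{\mu(\theta)-\mu(0)\}\le2\|\theta\|_1$. Hence
$$\|\theta\|_2\le2L\sqrt s.\tag{8}$$
By Hoeffding's inequality, (1) with $x=3\ell$, and a union bound, with probability at least $1-C/n$,
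$$\|\widehat{\mathbb E}_{\theta^t}\varphi-\mu(\theta^t)\|_\infty+\|\bar\varphi-\mu^*\|_\infty\le\lambda_t/2\qquad(0\le t\le T).$$

Put $D_t=\theta^t-\theta^*$. Then $\mu(\theta^t)-\mu^*=\bar H_tD_t$, where $L^{-1}I\preceq\bar H_t\preceq LI$. Also,
$$\|\theta^*\|_1-\|\theta^{t+1}\|_1\le2\sqrt s\|D_{t+1}\|_2-\|D_{t+1}\|_1.$$
The first-order optimality condition for $\theta^{t+1}$, tested at $\theta^*$, therefore gives
$$L\|D_{t+1}\|_2^2+\frac{\lambda_t}2\|D_{t+1}\|_1\le\big\{(L-L^{-1})\|D_t\|_2+2\lambda_t\sqrt s\big\}\|D_{t+1}\|_2.\tag{9}$$

Thus $\|D_t\|_2\le4L\lambda_t\sqrt s$ implies $\|D_{t+1}\|_2\le4L\kappa\lambda_t\sqrt s$. The premise holds at $t=0$ by (8), since $\lambda_0\ge C_0\kappa\ge1/2$. Induction proves the Euclidean bound. Then (9) at $t=T$ proves the $\ell_1$ bound. ∎

### A.2. Proof of Lemma 3.1

In case (a), the left side of (4) equals $\Lambda(\theta+a)-\Lambda(\theta)-a^T\mu(\theta)$, so Taylor's formula proves (4). Consequently, centered linear forms in $\varphi$ with unit coefficient vector have bounded fourth moments. The derivatives of $\Lambda$ are joint cumulants of such forms. Hölder's inequality gives (i), and (ii) follows by convexity of $\Theta$.

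In case (b), $p_{\theta^*+a}/p_{\theta^*}$ lies between $e^{-2\|a\|_1}$ and $e^{2\|a\|_1}$. The same bounds hold for ratios of variances. Now (ii) follows from $\|\hat\theta-\theta^*\|_1\le C\rho$.

In both cases $\mathbb E|v_j^T(\varphi-\mu^*)|^3\le C$ and $\sigma_j^2\ge1/L$. The Berry–Esseen and Markov inequalities give, for $0<\epsilon<1$,
$$d_j\le Cn^{-1/2}+C\epsilon+\epsilon^{-1}\mathbb E(1\wedge|r_j|).$$
Average over $S$, let $n\to\infty$, and then let $\epsilon\to0$. This proves (iii). ∎

## APPENDIX B: PROOF OF THEOREM 4.1

The hypotheses imply $\rho\to0$. Put $\Delta=\theta^*-\hat\theta$. By Theorem 3.1 and (1), with probability $1-o(1)$ both (3) and $\|\hat H-H(\hat\theta)\|_{\max}\le\lambda'/R$ hold. We work on this event.

Let $V^*=I_JH^{*-1}$. The pair $(V^*,V^*\{H(\hat\theta)-H^*\})$ is feasible in (5), so $\|\hat E\|_{\rm op}\le C\rho$ by Lemma 3.1(ii). With $G=\hat E+\hat V\{H^*-H(\hat\theta)\}$, we obtain
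$$\hat VH^*-I_J=G+F,\qquad\|G\|_{\rm op}\le C\rho,\qquad\|F\|_{\max}\le2\lambda'.$$
For $a=\hat V_{j\cdot}^T-v_j$, this yields
$$\|a\|_2^2/L\le a^TH^*a\le C\rho\|a\|_2+4R\lambda'.$$
Since $R\lambda'\to0$, the rows of $\hat V-V^*$ tend to zero uniformly in Euclidean norm. In particular, the variance estimators are consistent.

By Lemma 3.1(ii), $\mu^*-\mu(\hat\theta)=H^*\Delta+e$ with $\|e\|_2\le C\rho^2$. The error for one split is therefore $V^*(\bar\varphi'-\mu^*)$ plus
$$(\hat V-V^*)(\bar\varphi'-\mu^*)+\hat V\{\mu(\hat\theta)-\hat\mu\}+F\Delta+(G\Delta+\hat Ve).$$
Multiply by $\sqrt n$ and condition on $(\hat\theta,\hat V)$. The four terms satisfy the following bounds.

- Each coordinate of the first has second moment $o(1)$.
- Each coordinate of the second is $O_p(\sqrt{n/m}+R\sqrt n/m)=o_p(1)$, by (1).
- Each coordinate of the third is at most $CRs\ell/\sqrt m=o(1)$.
- The fourth has Euclidean norm at most $Cs\ell/\sqrt n$. Its mean absolute value on any $k$ coordinates is thus at most $Cs\ell/\sqrt{kn}=o(1)$.

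All these bounds are uniform. The leading terms of the two splits average to $Z_j/\sqrt n$, so Lemma 3.1(iii) applies. ∎

## APPENDIX C: PROOFS OF THE THEOREM AND LEMMAS IN SECTION 5

### C.1. Proof of Lemma 5.1

We use Theorem 1 of [5]. If $0\preceq A\prec I$, the law proportional to $e^{x^TAx/2}$ on $\{-1,1\}^N$ satisfies
$$(1-\|A\|_{\rm op})\operatorname{Var}g\le\sum_u\mathbb E\operatorname{Var}(g\mid x_{-u}).\tag{10}$$

First let $\theta''=0$ and take $A=\theta'+\beta I$. Since $\operatorname{Var}(g\mid x_{-u})\le(\partial_ug)^2$, (10) gives Assumption 4. It also gives Assumption 2, with $h_\theta=p_\theta$ and $N$ random-scan Glauber updates counted as one step.

Linear functions have mean zero by symmetry. Two applications of Assumption 4 therefore give $\operatorname{Var}(a^T\varphi)\le C\|a\|_2^2$.

For the reverse bound, put $Y=AX+A^{1/2}\zeta$, with $\zeta$ an independent standard Gaussian vector. Given $Y$, the spins are independent with means $\tanh Y_u$. Hence
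$$\operatorname{Var}(a^T\varphi)\ge\sum_{u<v}a_{uv}^2\,\mathbb E(\operatorname{sech}^2Y_u\operatorname{sech}^2Y_v)\ge\sum_{u<v}a_{uv}^2e^{-\mathbb EY_u^2-\mathbb EY_v^2}\ge c\|a\|_2^2.$$
Here we used $\cosh y\le e^{y^2/2}$, Jensen's inequality and the bound $\mathbb EXX^T\preceq CI$ from (10).

Adding $\theta''$ changes the density by a factor between $e^{-2B}$ and $e^{2B}$. Variances and expected conditional variances are minimal squared $L^2$ distances, so they change by at most the same factors.

Finally, a small Euclidean neighborhood of $\Theta$ lies in the class defined by a slightly larger $\beta<1/2$. This gives Assumption 3(a). ∎

### C.2. Proof of Lemma 5.2

Expectations are under $\hat\theta$. Write $\mu=\mu(\hat\theta)$ and $\psi=e_j^TH(\hat\theta)^{-1}(\varphi-\mu)$. Then
$$\mathbb E\psi=0,\qquad\mathbb E\psi\varphi_e=1\{e=j\},\qquad\mathbb E\psi^2\le L.$$
For pairs $e,e'$, it follows that
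$$2(Q_j)_{ee'}=\mathbb E\psi\varphi_e\varphi_{e'}-\mu_e1\{e'=j\}-\mu_{e'}1\{e=j\}.$$

If $e=e'$, the expectation on the right is zero. If the pairs share exactly one vertex, then $\varphi_e\varphi_{e'}=\varphi_{e\triangle e'}$, so it equals $1\{e\triangle e'=j\}$. These are exactly the entries of $2(\Pi_{[N]})_j$. Each four-element set $U$ arises from six ordered choices of disjoint pairs. With $x^U=\prod_{u\in U}x_u$, we conclude that
$$\|(Q-\Pi_{[N]})_j\|_F^2\le C\|\mu\|_2^2+C\sum_{|U|=4}(\mathbb E\psi x^U)^2.\tag{11}$$

Let $g=\sum_{|U|=4}a_Ux^U$ with $\sum a_U^2=1$. Each $\partial_ug$ is odd and hence has mean zero. Two applications of Assumption 4 give
$$\operatorname{Var}g\le L^2\sum_{u\ne v}\mathbb E(\partial_u\partial_vg)^2\le12L^2(L+\|\mu\|_2^2).$$
The last step uses that each $\partial_u\partial_vg$ is a linear form in $\varphi$, and that the squared norms of their coefficient vectors sum to 12.

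By duality and Cauchy–Schwarz, the sum in (11) is at most $L\sup_g\operatorname{Var}g$. Finally, $\mu(0)=0$ and (8) give $\|\mu\|_2\le L\|\hat\theta\|_2\le C\sqrt s$. ∎

### C.3. Proof of Lemma 5.3

Condition on $\hat\theta$ and write $y^{(a)}=z+\xi^{(a)}$. The vectors $\xi^{(a)}$ are independent and centered.

**Step 1: concentration.** By (4), $\mathbb Ee^{b^T\xi^{(a)}}\le e^{C\|b\|_2^2/n}$ for $\|b\|_2\le n/C$. Therefore
$$\|b^T\xi^{(a)}\|_{L^q}\le C\|b\|_2\sqrt{q/n}\qquad(b\in\mathbb R^p,\ 2\le q\le n).\tag{12}$$
Let $\zeta$ be an independent standard Gaussian vector, so that $\|b^T\zeta\|_{L^q}\asymp\sqrt q\|b\|_2$. For any matrix $A$, apply (12) conditionally twice and then use Gaussian concentration:
$$\|\xi^{(1)T}A\xi^{(2)}\|_{L^q}\le\frac C{\sqrt n}\|\zeta^TA\xi^{(2)}\|_{L^q}\le\frac{C\sqrt q}n\big\|\|A^T\zeta\|_2\big\|_{L^q}\le\frac Cn\big(\sqrt q\|A\|_F+q\|A\|_{\rm op}\big).\tag{13}$$

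Fix $c\in\mathcal C$ and a set $U$ of $k$ vertices. Let $A$ be the nonnegative diagonal $p\times p$ matrix defined by $a^TAb=\sum_{i\in U}\sum_vc_va_{vi}b_{vi}$. Then
$$\|A\|_F\le2\sqrt k\|c\|_2,\qquad\|A\|_{\rm op}\le2\|c\|_\infty,\qquad\|Az\|_2^2\le2\|c\|_\infty\,z^TAz.$$
There are at most $(Nk^2+1)^kN^k\le e^{Ck\ell}$ choices of $(c,U)$. Take $q$ to be a large multiple of $k\ell$ in (12) and (13), and apply Markov's inequality and a union bound. With probability at least $1-C/n$, for all choices,
$$|y^{(1)T}Ay^{(2)}-z^TAz|\le C\sqrt{k\tau(c)\,z^TAz}+Ck\tau(c)\le\tfrac12z^TAz+C_1k\tau(c).\tag{14}$$
Similarly, $\|\xi^{(1)}\|_\infty\le C_1\sqrt{\ell/n}$ with probability at least $1-C/n$. We work on both events.

**Step 2: consequences of screening.** Suppose vertex $i$ is isolated under both $\hat\theta$ and $\theta^*$. Flipping $x_i$ preserves both laws. Thus both means vanish on the pairs containing $i$, and $H(\hat\theta)$ is block diagonal with respect to these pairs and the others. It follows that $z_{vi}=0$ for all $v$.

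By Step 1, the set of the remaining vertices has both properties in Algorithm 1. It has at most $4s$ elements, so $|\hat I|\le4s$.

The first property of $\hat I$ gives
$$z_{vi}^2\le4C_1^2\ell/n\qquad(i\notin\hat I).\tag{15}$$
For every $c\in\mathcal C$, the set
$$F(c)=\Big\{i\notin\hat I:\ \sum_vc_vz_{vi}^2>4C_1\tau(c)\Big\}$$
has fewer than $k$ elements. Otherwise, by (14), any $k$ of them would violate the second property.

**Step 3: weights from a Perron vector.** Regard $S$ as a graph with $k$ edges and no isolated vertices. Its adjacency matrix has spectral radius at most its Frobenius norm $\sqrt{2k}$. Choose a positive Perron eigenvector $\pi$ on each connected component. For adjacent $u,v$, put $c_{uv}=\sqrt{\pi_v/\pi_u}$. Then
$$c_{uv}c_{vu}=1,\qquad\sum_{v\sim u}c_{uv}^2\le\sqrt{2k}.\tag{16}$$
Call an edge *balanced* if $\max(c_{uv},c_{vu})\le k^{1/6}$. We shall use that at most $4s$ ordered pairs $(u,i)$ have $w_{ui}\ne0$.

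By (16), each $u$ has at most $\sqrt2k^{1/6}$ neighbors with $c_{uv}>k^{1/6}$. Charge each unbalanced edge to this endpoint $u$. By (15), the unbalanced edges contribute at most $Csk^{1/6}\ell/n$ to (6).

For a vertex $u$ on a balanced edge, define $c^u\in\mathcal C$ as follows. If $\{u,v\}$ is balanced, round $c_{uv}$ up to a multiple of $1/k$ to obtain $c^u_v$. Set all other entries to zero. Rounding at most doubles an entry, so (16) gives
$$\tau(c^u)\le C(k^{1/4}\sqrt\ell+k^{1/6}\ell)/n.$$

For a balanced edge $\{u,v\}$, the indices $i\in F(c^u)\cup F(c^v)$ contribute at most $Ck\ell/n$, by (15). Their total over all edges is at most $Ck^2\ell/n$. For the remaining indices, use
$$2|w_{ui}w_{vi}|\le c_{uv}z_{vi}^2\,1\{w_{ui}\ne0\}+c_{vu}z_{ui}^2\,1\{w_{vi}\ne0\}.$$
Their total contribution is at most
$$\frac12\sum_u\ \sum_{\substack{i\notin\hat I\cup F(c^u)\\ w_{ui}\ne0}}\ \sum_vc^u_vz_{vi}^2\ \le\ 8C_1s\max_u\tau(c^u).$$
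Adding the three contributions proves (6). ∎

### C.4. Proof of Theorem 5.1

Condition (7) implies $\rho\to0$ and $k\ell=o(n)$. Fix one rotation and put $\Delta=\theta^*-\hat\theta$. With probability $1-o(1)$, we have $\|\Delta\|_2\le C\rho$ and the conclusions of Lemma 5.3. This event is independent of folds 3 and 4, and we work on it.

Write $O_2(\cdot)$ for a bound in Euclidean norm. The maps $Q$ and $\Pi_I$ have bounded bilinear norms, by Lemma 3.1(i) and the Frobenius product inequality. Taylor's formula on the segment from $\hat\theta$ to $\theta^*$ gives
$$z=\Delta+Q(\Delta,\Delta)+O_2(\rho^3).$$
Hence $\|z-w\|_2\le\|z-\Delta\|_2\le C\rho^2$, and
$$z-\Delta=Q(z,z)+O_2(\rho^3)=K(z,z)+\Pi_{\hat I^c}(w,w)+O_2(\rho^3).$$
The error for this rotation is therefore
$$\xi^{(1)}-\{K(y^{(3)},y^{(4)})-K(z,z)\}+\Pi_{\hat I^c}(w,w)+O_2(\rho^3).\tag{17}$$

Since $K=(Q-\Pi_{[N]})+\Pi_{\hat I}$ and $\|(\Pi_{\hat I})_j\|_F^2\le|\hat I|/2$, Lemmas 5.2 and 5.3 give $\|K_j\|_F^2\le Cs$. Also, $\|K_j\|_{\rm op}\le C$ and $\operatorname{Cov}(\xi^{(a)})\preceq CI/n$. Conditionally on $(\hat\theta,\hat I)$, each coordinate of the expression in braces thus has second moment at most
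$$C\big(\|z\|_2^2/n+s/n^2\big)\le C\rho^2/n=o(1/n).$$

Multiply the last two terms of (17) by $\sqrt n$ and average their absolute values over any $k$ pairs. By (6), the path term is bounded by a constant times the first three terms of (7). The remainder contributes at most $C\sqrt{n/k}\,\rho^3$, a constant times the fourth.

Finally, Lemma 3.1(i) gives $\|H(\hat\theta)^{-1}-H^{*-1}\|_{\rm op}\le C\rho$. This proves consistency of $\hat\sigma_j^2$. It also shows that replacing $\xi_j^{(1)}$ by $v_j^T(\bar\varphi^{(1)}-\mu^*)$ has conditional mean square error at most $C\rho^2/n$. These last quantities average over the five rotations to $Z_j/\sqrt n$. Lemma 3.1(iii) completes the proof. ∎

## APPENDIX D: PROOFS OF THE THEOREMS IN SECTION 6

### D.1. A Testing Inequality

Let $\theta^0\in\Theta_s$ equal $a>0$ on a set $S$ of coordinates. Let a random $\theta^\omega\in\Theta_s$ vanish on $S$. Write $P_0$ and $P_\omega$ for their laws, and suppose
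$$\operatorname{TV}\big(P_0^{\otimes n},\mathbb E_\omega P_\omega^{\otimes n}\big)\to0.\tag{18}$$
Suppose an estimator is normal with fewer than $k$ exceptions, with standard deviations at most $\bar\sigma$. Consider the proportion of $j\in S$ for which its $j$th coordinate is at most $a$.

Under $P_0$, this proportion has mean at most $1/2+k/|S|+o(1)$. Under every $P_\omega$, its mean is at least $\Phi(a\sqrt n/\bar\sigma)-k/|S|-o(1)$, uniformly in $\omega$. By (18),
$$\Phi(a\sqrt n/\bar\sigma)-\tfrac12\le2k/|S|+o(1).\tag{19}$$

### D.2. Proof of Theorem 6.1

Suppose that along a subsequence $s\ge s_0:=c_0k^{3/4}\sqrt{n/\ell}$ for some $c_0>0$. Fix a large $M$ and set
$$t=\lceil M\sqrt k\rceil,\quad r=\lfloor\sqrt{t\ell/24}\rfloor,\quad b=\lfloor s_0/r\rfloor,\quad a=\frac{br(r-1)}{nt(t-1)},\quad\varepsilon=\frac{br^2}n.$$
The hypotheses give $r\le t$, $r\to\infty$, $b\to\infty$, $t^2=o(s_0)$ and $\varepsilon=O(k/\sqrt n)\to0$. With an absolute constant $c>0$, for large $n$,
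$$a\sqrt n\ge cc_0M^{-3/2}.\tag{20}$$

Let $S$ be the set of pairs in $[t]$. Let $\theta^0$ equal $a$ on $S$ and zero elsewhere.

To define $\theta^\omega$, choose $b$ disjoint blocks of $N'=\lfloor(N-t)/b\rfloor$ vertices outside $[t]$. Independently for each block $i$, choose a uniform vertex $\nu_i$ in it and a uniform $r$-element set $B_i\subseteq[t]$. Join $\nu_i$ to every vertex of $B_i$ with coupling $n^{-1/2}$. All other couplings are zero.

These parameters are $s$-sparse and their Euclidean norms tend to zero, so they eventually lie in $\Theta_s$.

Put $x(B)=\sum_{u\in B}x_u$ and $g=\sum_{u<v\le t}x_ux_v$. Since $|ag|\le\varepsilon/2$, the density of $P_0$ relative to the uniform law is $1+O(\varepsilon)$. For $|B|=r$ and distinct $u,v\le t$, we therefore have
$$\mathbb E_0x(B)^4\le Cr^2,\qquad\mathbb E_0x(B)^8\le Cr^4,\qquad\mathbb E_0x_ux_v\le Ca.\tag{21}$$
The last bound follows from exchangeability and
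$$\mathbb E_0g=\frac{\mathbb E_{\rm unif}\,g(e^{ag}-1)}{\mathbb E_{\rm unif}\,e^{ag}}\le Ca\binom t2.$$

Let $\bar P_\omega$ give the spins in $[t]$ their law under $P_0$, and give the other spins their conditional law under $P_\omega$. We prove (18) in two steps.

**Step 1: $P_\omega$ is close to $\bar P_\omega$.** Summing out the spins outside $[t]$ shows that $dP_\omega/d\bar P_\omega$ is proportional to $e^G$, where
$$G=\sum_{i=1}^b\log\cosh\frac{x(B_i)}{\sqrt n}-ag-\frac{br}{2n},\qquad|G|\le2\varepsilon.$$
Let $n_{uv}$ count the sets $B_i$ containing both $u$ and $v$. It is binomial with mean $na$. Since $\log\cosh y=y^2/2+O(y^4)$,
$$G=\sum_{u<v\le t}\Big(\frac{n_{uv}}n-a\Big)x_ux_v+O\Big(n^{-2}\sum_ix(B_i)^4\Big).$$
Orthogonality under the uniform law and (21) give
$$\mathbb E_\omega\chi^2(P_\omega\|\bar P_\omega)\le C\,\mathbb E_\omega\mathbb E_0G^2\le C\binom t2\frac an+\frac{C\varepsilon^2}{n^2}\le\frac{C\varepsilon}n.$$
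By Pinsker's inequality, $\mathbb E_\omega\operatorname{TV}(P_\omega^{\otimes n},\bar P_\omega^{\otimes n})\le C\sqrt\varepsilon\to0$.

**Step 2: the mixture of $\bar P_\omega^{\otimes n}$ is close to $P_0^{\otimes n}$.** We have
$$\frac{d\bar P_\omega}{dP_0}=\prod_{i=1}^b\Big\{1+x_{\nu_i}\tanh\frac{x(B_i)}{\sqrt n}\Big\}.$$
For an independent copy $\omega'$, put $\mathcal O=\{i:\nu_i=\nu_i'\}$. Integrating out the spins outside $[t]$ bounds the inner product of the two likelihood ratios by $\mathbb E_0e^Y$, where
$$Y=\sum_{i\in\mathcal O}\tanh\frac{x(B_i)}{\sqrt n}\tanh\frac{x(B_i')}{\sqrt n},\qquad|Y|\le\varepsilon.$$
By (21), $|\tanh y-y|\le|y|^3/3$ and $ar^2\le C\varepsilon$,
$$n\mathbb E_0Y\le\sum_{i\in\mathcal O}\big(|B_i\cap B_i'|+C\varepsilon\big),\qquad n\mathbb E_0Y^2\le C|\mathcal O|^2r^2/n\le C\varepsilon|\mathcal O|.$$
Since $e^Y\le1+Y+Y^2$, for large $n$ we obtain
$$(\mathbb E_0e^Y)^n\le\prod_{i\in\mathcal O}e^{|B_i\cap B_i'|+1}.$$

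The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable [7, Theorem 4]. Hence $\mathbb Ee^{|B_i\cap B_i'|}\le e^{2r^2/t}\le N^{1/6}$. Independence across blocks and $b\le s\le N^{1/3}$ now give
$$1+\chi^2\big(\mathbb E_\omega\bar P_\omega^{\otimes n}\,\big\|\,P_0^{\otimes n}\big)\le\big(1+eN^{1/6}/N'\big)^b\le\exp(CN^{-1/6})\to1.$$

This proves (18). Since $|S|\ge M^2k/4$, (19) and (20) imply
$$\Phi(cc_0M^{-3/2}/\bar\sigma)-\tfrac12\le8M^{-2}.$$
This is false for sufficiently large $M$. ∎

### D.3. Proof of Theorem 6.2

Pass to a subsequence on which $s\ell\ge c_0\sqrt{kn}$. Put $t=\lceil M\sqrt k\rceil$, where $M\to\infty$ slowly enough that $t^2\le s$ eventually. We first construct a family containing one component for each integer $M'\le M$. Each fixed $M'$ is then available for the testing argument.

**One component.** Fix an integer $t'\ge2$. Take a star whose center has state space
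$$\Big\{x\in\{-1,1\}^{t'^2}:\ U:=\frac1{t'}\sum_jx_j\in\{-1,1\}\Big\},$$
and whose leaves carry signs $y_i$. The features are $x_j$ and $y_i1\{U=1\}$.

Under the uniform law these features are centered and uncorrelated, with variances $1$ and $1/2$. For the $x_j$, this follows from exchangeability and $\mathbb E(\sum_jx_j)^2=t'^2$.

Given $U$, the vector $x$ is a uniform permutation of a fixed vector, with coordinate means $U/t'$. Such vectors are negatively associated [11]. In particular, the moment generating function of a linear form with coefficients of one sign is at most the product of the marginal ones. Split the coefficients by sign and use Cauchy–Schwarz and Hoeffding's lemma. This gives
$$\mathbb E_{\rm unif}e^{a^T\varphi}\le\cosh(\|a\|_2)\,e^{\|a\|_2^2}\le e^{2\|a\|_2^2}.\tag{22}$$

**The family.** Take the product of the components with $t'=\lceil M'\sqrt k\rceil$, for $2\le M'\le M$. Choose $M\le p^{1/12}$, and distribute the leaves as evenly as possible so that there are $p$ features in total. Each component then has at least $p/(2M)$ leaves for large $n$.

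The product still satisfies (22) and $I/2\preceq H(0)\preceq I$. For $\|\theta\|_2\le2$, the density relative to the uniform law and its reciprocal have bounded moments of every fixed order. The same holds for unit linear forms in $\varphi$. Hölder's inequality therefore gives $cI\preceq H(\theta)\preceq CI$. With $\Theta$ the unit ball, Assumptions 1 and 3(a) hold. Assumption 2 holds with independent draws.

**The testing argument.** Fix $M'$ and set all parameters outside its component to zero. Put
$$b=\lceil c_0\sqrt{kn}/\ell\rceil\le s,\qquad\delta^2=\frac{\ell}{6n},\qquad a=\frac{b\log\cosh\delta}{2t'}.$$
Let $\theta^0$ equal $a$ on the $t'^2$ center features and zero on the leaves. Let $\theta^\omega$ equal $\delta$ on one uniform leaf from each of $b$ disjoint blocks of common size $N'\ge p/(4Mb)$, and zero elsewhere. These parameters are $s$-sparse and have norms tending to zero.

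Under both parameters, the center has law proportional to $(\cosh\delta)^{b1\{U=1\}}$. If two choices of $\omega$ share $h$ leaves, their one-observation likelihood ratios have inner product at most $(1+\delta^2)^h$. Thus
$$1+\chi^2\big(\mathbb E_\omega P_\omega^{\otimes n}\,\big\|\,P_0^{\otimes n}\big)\le(1+p^{1/6}/N')^b\le\exp(4p^{-1/12})\to1.$$
So (18) holds, with $|S|\ge M'^2k$ and $a\sqrt n\ge cc_0/M'$. By (19),
$$\Phi\Big(\frac{cc_0}{M'\bar\sigma}\Big)-\frac12\le\frac2{M'^2}$$
for every fixed $M'$. This is false for sufficiently large $M'$. ∎
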